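# Variety and Analogical Predictive Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huttegger derived a linear rule of analogical prediction, for countably many outcomes, from weak partial exchangeability and a version of Johnson's sufficientness postulate. This paper strengthens his theorem for regular infinite sequences of trials. Outcomes may range over any standard Borel space with at least three points, and predictions may also depend on the number of distinct outcomes observed. With a single type of trial, such dependence admits an infinite-dimensional family of rules. I show that one properly analogous pair of types leaves exactly two families: Huttegger's rule, with prior measures in place of prior weights, and an analogical Pitman–Yor rule. A pair is properly analogous if one type is relevant to the other and the two do not weight their two sources of evidence in the same proportion. For two types that each learn from their own trials, this condition on the weights is sharp. The linear rule is also derived for two outcomes, from a postulate on relevance quotients across types, provided that every type is influenced by another.

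Past observations can bear on a prediction through their number, their similarity to the case at hand, and their variety. The inductive logic of Johnson (1932) and Carnap (1952) deals with the first of these. Achinstein (1963) objected that it mishandles the other two.

Each omission has since received an axiomatic treatment. Hintikka and Niiniluoto (1976) let predictions depend on how many different outcomes have occurred. Huttegger (2016, 2019) let trials of one type influence predictions about trials of another. His theorem assumes a fixed countable list of at least three outcomes, and it gives variety no role. He left open both the extension to real-valued observations and the case of two outcomes.

Here I keep Huttegger's symmetry postulate, weaken his sufficientness postulate in the manner of Hintikka and Niiniluoto, and allow a continuum of outcomes. One might expect each of the many variety-sensitive systems to have an analogical counterpart. In fact very few do. A proper analogy between just two types fixes the form of the predictions for all types, and it rules out the confirmation of universal generalizations.

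The earlier results are recalled in §1. The postulates and the main theorem are in §2. In §3 I examine what happens when the analogy is not proper, when outcomes resemble one another, and when there are only two outcomes. The main theorem is proved in the appendix.

## 1. Analogy and variety

### 1.1 Analogy

Let trials be of types $1,\dots,t$. Suppose that $N_m$ trials of type $m$ have been made, of which $n_{im}$ had outcome $i$. Huttegger (2019, Theorem 1) derives the following probability for $i$ on a further trial of type $j$:

$$\frac{n_{ij}+\sum_{m\ne j}\beta_{jm}n_{im}+\kappa_{ij}}{N_j+\sum_{m\ne j}\beta_{jm}N_m+\sum_k\kappa_{kj}}.\tag{1}$$

There are two principal assumptions. The first is that the probability of $i$ depends on the sample only through the numbers $n_{im}$ and $N_m$. The second, weak partial exchangeability, lets two outcomes of one type trade places if they are adjacent, or are separated by one trial whose outcome differs from both. This is weaker than the partial exchangeability of de Finetti (1938), on which the multivariate species sampling models of Franzolini et al. (2025) are built.

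### 1.2 Variety

For exchangeable trials of a single type much more is known. On a general outcome space, Johnson's postulate leads to the urn of Blackwell and MacQueen (1973); see Regazzini (1978), Lo (1991) and Skyrms (1993). Zabell (1997) allowed the probability of a new outcome to depend on the number $K$ of distinct outcomes in the sample. He obtained the two-parameter rule of Pitman (1995), now called the Pitman–Yor rule, with an extra term for the hypothesis that all outcomes are the same.

If the probabilities of old outcomes may depend on $K$ too, one arrives at the Gibbs-type rules (Gnedin and Pitman 2006; Bacallado et al. 2017). After $n$ trials, an outcome seen $n_x$ times has probability $(n_x-\sigma)v_{n+1,K}/v_{n,K}$, where

$$v_{n,K}=(n-\sigma K)\,v_{n+1,K}+v_{n+1,K+1}.\tag{2}$$

The nonnegative solutions of (2) form an infinite-dimensional set. The systems of Hintikka and Niiniluoto are the corresponding rules for finitely many outcomes.

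Particular rules that combine analogy with variety have been proposed, for instance by Niiniluoto (1981). Closest to the present paper are the interacting Pitman–Yor urns of Aletti, Crimaldi and Ghiglietti (2023), in which all urns are sampled at every step. Their dynamics are posited, and rule (5) below is a near relative. My contribution is the derivation, and in particular the proof that there are no other solutions.

## 2. Analogical systems on general outcome spaces

### 2.1 The postulates

Outcomes lie in a standard Borel space $E$ with $s$ points, where $s=\infty$ if $E$ is infinite. Fix a $\sigma$-finite measure $\lambda$ such that $\lambda(E\setminus F)>0$ for every finite $F\ne E$. Counting measure on a countable set and Lebesgue measure on $\mathbb R^d$ are examples.

A *history* $h$ is a finite sequence of outcome–type pairs, and $h(x,j)$ is $h$ followed by $(x,j)$. Let $S$ be the set of outcomes occurring in $h$, and let $K=|S|$. The vector $n_x\in\mathbb N_0^t$ counts the occurrences of $x$ in each type. Thus $N=\sum_x n_x$ counts the trials of each type, and its coordinate sum $|N|$ is the length of $h$. The unit vectors are $e_1,\dots,e_t$.

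A *predictive rule* assigns to every history $h$ and type $j$ a probability measure $p_j(\cdot\mid h)$ on $E$, measurably in $h$. Write $G_j$ for its value at the empty history. Applying the rule repeatedly gives a joint law for the outcomes of any prescribed sequence of types. The following postulates are to hold for all histories and all types $j,m$.

**(R)** *Regularity.* $p_j(A\mid h)>0$ if and only if $A$ meets $S$ or $\lambda(A)>0$.

**(S)** *Sufficientness with variety.* There are functions $f_j,g_j$ such that
$$p_j(\{x\}\mid h)=f_j(x,n_x,N,K)\quad(x\in S),\qquad p_j(A\mid h)=g_j(A,N,K)\quad(A\cap S=\emptyset).$$

**(W2)** Given $h$, the law of the outcomes $(x_1,x_2)$ of two further trials of types $j,j$ is symmetric.

**(W3)** Given $h$, the law of the outcomes $(x_1,x_2,x_3)$ of three further trials of types $j,m,j$, restricted to $\{x_2\ne x_1,\ x_2\ne x_3\}$, is invariant under interchanging $x_1$ and $x_3$.

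Together, (W2) and (W3) are weak partial exchangeability, abbreviated (W). Huttegger works with a joint law of outcomes and types, and postulates that the types of the next two trials say nothing about the present outcome. That postulate identifies his conditional laws with the ones used here. His sufficientness postulate is the case of (S) in which $E$ is countable and the argument $K$ is absent.

### 2.2 The main result

If $s\ge3$, the postulates imply that the odds between two observed outcomes have the form

$$\frac{p_j(\{x\}\mid h)}{p_j(\{z\}\mid h)}=\frac{a_j(x)+\beta_j\cdot n_x}{a_j(z)+\beta_j\cdot n_z},\tag{3}$$

where $\beta_j=(\beta_{j1},\dots,\beta_{jt})$ is nonnegative (Lemma 1). The odds determine each row $\beta_j$ of *weights* up to a positive factor. Call two distinct types $j,m$ *properly analogous* if

$$\beta_{jm}>0\qquad\text{and}\qquad\beta_{jj}\beta_{mm}\ne\beta_{jm}\beta_{mj}.$$

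In the normalization of (1), this holds whenever $0<\beta_{jm}<1$ and $\beta_{mj}\le1$. So it covers the ordinary case of types that are similar without being equivalent.

**Theorem 1.** *Let $s\ge3$, and let a predictive rule satisfy (R), (S) and (W). Suppose that at least one of the following holds:*

*(a) some pair of types is properly analogous;*

*(b) some $G_j$ gives different probabilities to two points of $E$;*

*(c) the functions $f_j,g_j$ do not depend on $K$.*

*Then, with the rows of weights suitably scaled, the rule has one of two forms.*

*(I) There are finite measures $\kappa_j$ equivalent to $\lambda$, with $\kappa_j(\{x\})+\beta_{jm}>0$ for all $x,j,m$, such that for every history*

$$p_j(\cdot\mid h)=\frac{\kappa_j+\sum_{x\in S}(\beta_j\cdot n_x)\,\delta_x}{\kappa_j(E)+\beta_j\cdot N}.\tag{4}$$

*(II) The measure $\lambda$ is atomless, the probability measures $G_j$ are equivalent to $\lambda$, and there are $\sigma>0$ and $\theta>-\sigma$, with $\beta_{jm}>\sigma$ for all $j,m$, such that for every nonempty history*

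$$p_j(\cdot\mid h)=\frac{(\theta+\sigma K)\,G_j+\sum_{x\in S}(\beta_j\cdot n_x-\sigma)\,\delta_x}{\theta+\beta_j\cdot N}.\tag{5}$$

*Conversely, every rule of form (I) or (II) with nonnegative weights satisfies (R), (S) and (W).*

**Remark 1.** Condition (a) concerns one pair of types, while the conclusion concerns all of them. Condition (b) is automatic if $E$ is countably infinite. In that case (R), (S) and (W) are simply equivalent to (I).

**Remark 2.** The postulates are imposed at every sample size. Huttegger also treats experiments of bounded length, about which Theorem 1 says nothing.

Case (c) gives his result for infinite sequences as an equivalence. His assumption that outcomes within a type are not independent is no longer needed.

**Corollary 1.** *Let $E$ be countable, $s\ge3$, and let $\lambda$ be counting measure. A rule satisfies (R), (W) and Huttegger's sufficientness postulate if and only if it has form (I). If $\beta_{jj}>0$, division by $\beta_{jj}$ gives (1).*

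The proof of Theorem 1 has two stages. The first shows that an observation leaves unchanged the odds between two other old outcomes, and also the odds between two sets of new ones. This reduces the problem to one unknown function of $N$ and $K$, which obeys a recursion like (2) for each type. The second stage uses the fact that a given vector $N$ can be reached in many orders. For properly analogous types, the recursions are compatible only if the function does not depend on $N$.

Rule (5) has an urn model. Each type has an urn, and after the first trial each urn contains black mass $\theta+\sigma$. Drawing black from urn $j$ produces a new colour according to $G_j$, and adds black mass $\sigma$ to every urn. Each observation of a colour in type $m$ adds mass $\beta_{jm}$ of that colour to urn $j$, less $\sigma$ if the colour is new.

### 2.3 Some consequences

Hintikka and Niiniluoto introduced $K$ in order that generalizations such as 'no further kind of outcome will ever occur' could be confirmed. Under the hypotheses of Theorem 1 this is impossible. Variety instead governs the rate at which new outcomes appear.

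**Proposition 1.** *Fix an infinite sequence of types.*

*(i) Under (I) or (II), given any history and any $A$ with $\lambda(A)>0$, some later outcome lies in $A$ with probability one.*

*(ii) Under (II), suppose that the types have limiting frequencies $\pi=(\pi_1,\dots,\pi_t)$. If $K_n$ is the number of distinct outcomes in $n$ trials, then*
$$\lim_{n\to\infty}\frac{\log\mathbb E K_n}{\log n}=\sigma\sum_j\frac{\pi_j}{\beta_j\cdot\pi}.$$

*Proof.* In both families $p_j(A\mid h)\ge c/(1+|N|)$ for some $c>0$. The sum of these bounds diverges, which gives (i). Under (II), a trial of type $j$ after a nonempty history multiplies the expectation of $\theta+\sigma K$ by $1+\sigma/(\theta+\beta_j\cdot N)$. With $n=|N|$, the logarithm of this factor is $\sigma/(n\,\beta_j\cdot\pi)+o(1/n)$. Summation by parts gives (ii). ∎

For the exchangeable Pitman–Yor rule this exponent is a fixed parameter. Under analogy it can depend on how trials are allocated among the types.

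## 3. The scope of the postulates

### 3.1 Improper analogies

Condition (a) cannot be weakened when there are two types and each learns from its own trials.

**Proposition 2.** *Let $t=2$, and let $\beta$ be a nonnegative matrix with positive diagonal for which (a) fails. On a suitable outcome space there is a rule with weights $\beta$ that satisfies (R), (S) and (W) and has neither form (I) nor form (II).*

*Proof.* After scaling the rows, either $\beta$ is the identity or both rows equal a positive vector $\omega$. In each case we give a rule under which, with positive probability, all outcomes are the same. By Proposition 1(i), this suffices.

For the identity, use a mixture of Hintikka's kind. Let $3\le s<\infty$ and choose a nonempty $C\subseteq E$ uniformly at random. Given $C$, let the two types be independent, each following Laplace's rule on $C$. This law is regular and partially exchangeable. The posterior law of $|C|$ depends only on $(N,K)$. An observed $x$ has probability $(n_{xj}+1)\,\mathbb E[(N_j+|C|)^{-1}\mid h]$, and unobserved outcomes share the remainder equally. So (S) holds, with identity weights.

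In the other case let $E=\mathbb R$, and let $G$ be a normal distribution. Let $q_j$ be rule (4) with $\beta_j=\omega$ and $\kappa_j=\omega_jG$. Write $B=\omega\cdot N$, and put $\Phi(h)=1+B$ if $K=1$ and $\Phi(h)=1$ if $K\ge2$. Define $p_j=G$ at the empty history, and otherwise
$$p_j(dx\mid h)=q_j(dx\mid h)\,\frac{\Phi(h(x,j))}{\Phi(h)}.$$
For $K\ge2$ this is $q_j$. For $K=1$ it has total mass one, because
$$B(1+B+\omega_j)+\omega_j=(B+\omega_j)(1+B).$$
Postulates (R) and (S) are evident. The law of several further outcomes is their $q$-law multiplied by a constant and by $\Phi$ of the final history. Hence (W) is inherited from $q$.

Given a history with $K=1$, the probability that the next $n$ outcomes all repeat the observed one telescopes to $B(1+B_n)/(B_n(1+B))$, where $B_n$ is the final value of $\omega\cdot N$. This tends to $B/(1+B)>0$. ∎

When $\omega_1=\omega_2$, the second rule belongs to Zabell's (1997) continuum.

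### 3.2 Similarity between outcomes

With real-valued observations we may expect new values to fall near old ones. Postulate (S) forbids this, but the restriction can be removed. Consider the following alternative.

**(S′)** $p_j(\{x\}\mid h)=f_j(n_x,N,K)$ for $x\in S$, and $p_j(E\setminus S\mid h)=g_j(N,K)$.

This says nothing about where a new value will fall.

**Corollary 2.** *Let $s=\infty$, and assume (R), (S′) and (W). Then (3) holds. If some pair of types is properly analogous, then, after scaling the rows, there are $\sigma\ge0$ and $\theta>-\sigma$ such that all $\beta_{jm}>\sigma$ and, for nonempty $h$,*
$$p_j(\{x\}\mid h)=\frac{\beta_j\cdot n_x-\sigma}{\theta+\beta_j\cdot N}\quad(x\in S),\qquad p_j(E\setminus S\mid h)=\frac{\theta+\sigma K}{\theta+\beta_j\cdot N}.$$

For an example, take (5) with $G_j$ normal with mean $\mu_j$ and variance one. Give $(\mu_1,\dots,\mu_t)$ a correlated normal prior, and update it by Bayes's rule whenever a new value appears. The resulting rule satisfies (R) and (S′). It satisfies (W) because, given any history, its law is a mixture of laws that do. Here the weights carry a permanent analogy between types. The prior carries an analogy of de Finetti's kind, which responds to the distances between outcomes.

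### 3.3 Two outcomes

If $s=2$, then (W3) is empty, and (S) says only that predictions depend on the counts. Huttegger (2019, Remark 1) suggested that Costantini's (1979) relevance quotients might fill the gap. They do, and it is enough to constrain the quotients *across* types:

$$p_j(\{x\}\mid h(z,m))=q_{jm}(N)\,p_j(\{x\}\mid h)\qquad(x\ne z,\ m\ne j).\tag{6}$$

Neither linearity nor a corresponding condition within types is assumed.

**Theorem 2.** *Let $E=\{0,1\}$ and $t\ge2$. The following are equivalent.*

*(i) The rule satisfies (R), (S), (W2) and (6), and for each $j$ there is an $m\ne j$ for which $q_{jm}$ is not identically $1$.*

*(ii) The rule has form (I), and for each $j$ there is an $m\ne j$ with $\beta_{jm}>0$.*

*Proof.* Under (ii), equation (6) holds with $q_{jm}(N)$ equal to the denominator of (4) at $N$ divided by that at $N+e_m$. The other conditions in (i) are immediate.

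Assume (i), and fix $j$. By (W2) there is a number $Q(h)>0$ such that, for both values of $x$,
$$p_j(\cdot\mid h(x,j))=Q(h)\,p_j(\cdot\mid h)+(1-Q(h))\,\delta_x.$$
By (6), an observation of type $m\ne j$ acts in the same way, with $q_{jm}(N)$ in place of $Q(h)$.

Put $q=q_{jm}(N)$, $q'=q_{jm}(N+e_j)$ and $Q'=Q(h(z,m))$. The histories $h(x,j)(z,m)$ and $h(z,m)(x,j)$ give the same prediction. Comparing them first for $x=z$ and then for $x\ne z$ yields
$$q'Q(h)=Q'q,\qquad 1-q'=Q'(1-q).$$
Thus $q\ne1$ if and only if $q'\ne1$, and in that case $Q(h)$ is determined by $N$. Choose $m$ and $N^0$ with $q_{jm}(N^0)\ne1$. Then $Q(h)$ is determined by $N$ whenever $N$ agrees with $N^0$ outside coordinate $j$.

The first equation also shows that adding or deleting an observation of any type other than $j$ multiplies $Q$ by a factor independent of the outcomes. Take two histories with the same $N$, and replace their observations of types other than $j$ by a common list with the counts of $N^0$. Their values of $Q$ are multiplied by the same factor and become equal. Hence $Q(h)$ is always a function $q_{jj}(N)$.

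Let $P_x(v,N)$ be the probability of $x$ in type $j$ when $n_x=v$. We now have $P_x(v,N+e_m)=q_{jm}(N)P_x(v,N)$ for every $m$. With $D(N)=1/P_1(0,N)$, the product $u_x(v)=D(N)P_x(v,N)$ is therefore independent of $N\ge v$. Since $u_0(v)+u_1(w)=D(v+w)$,
$$u_0(v+e_m)-u_0(v)=u_1(w+e_m)-u_1(w)$$
for all $v,w$. Call this constant $\beta_{jm}$. It is nonnegative because $u_x>0$. This gives (4) with $\kappa_j(\{x\})=u_x(0)$, and $q_{jm}\ne1$ exactly when $\beta_{jm}>0$. ∎

## 4. Concluding remarks

Admitting variety greatly enlarges the Johnson–Carnap continuum. Once two types are properly analogous, it adds nothing to Huttegger's continuum on a countable space with at least three outcomes, and adds only the family (5) on an atomless one. Someone who wants both proper analogy and the confirmation of universal generalizations must therefore give up one of (R), (S) and (W).

I have not classified the rules for which (a), (b) and (c) all fail. Proposition 2 shows that further solutions then exist. Experiments of bounded length also remain to be treated under (S), since the proof uses arbitrarily large samples.

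## Appendix: Proofs of Theorem 1 and Corollaries 1 and 2

Assume $s\ge3$, (R), (S) and (W). 'Null' refers to $\lambda$. The step from sufficientness to linearity in Lemma 1 adapts Johnson's argument (Zabell 1982; Huttegger 2019, Lemma 1).

**Lemma 1.** *There are numbers $\beta_{jm}\ge0$ and $a_j(x)$, with $a_j(x)+\beta_{jm}>0$, such that*

$$p_j(\{x\}\mid h)=V_j(N,S)\,\big(a_j(x)+\beta_j\cdot n_x\big)\qquad(x\in S).\tag{7}$$

*If $K\ge2$, then $V_j(N,S)$ depends only on $(N,K)$.*

*Proof.* Fix $j$. Let $x,z\in S$ be distinct, let $l\notin\{x,z\}$, and put $K'=|S\cup\{l\}|$. Let $C=\{l\}$ if $l\in S$, and $C=E\setminus S$ otherwise. By (S) and (R), $p_m(C\mid h(x,j))=p_m(C\mid h(z,j))>0$. Apply (W3) at $h$ to $\{x\}\times C\times\{z\}$ and cancel this factor. Then apply (W2) at $h(l,m)$ to $\{x\}\times\{z\}$. The results are
$$\frac{f_j(x,n_x,N,K)}{f_j(z,n_z,N,K)}=\frac{f_j(x,n_x,N+e_j+e_m,K')}{f_j(z,n_z,N+e_j+e_m,K')}=\frac{f_j(x,n_x,N+e_m,K')}{f_j(z,n_z,N+e_m,K')}.$$
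So observing a third outcome does not alter the odds of $x$ to $z$. By (S) the order of a history is irrelevant. The odds are therefore a function $O(\xi,\eta)$ of the *records* $\xi=(x,n_x)$ and $\eta=(z,n_z)$ alone.

Any three records of distinct outcomes occur in a common history, so $O(\xi,\eta)O(\eta,\zeta)=O(\xi,\zeta)$. Fix records $\xi_1,\xi_2,\xi_3$ of distinct outcomes $x_1,x_2,x_3$. Put $u(\xi)=O(\xi,\xi_1)$ if $\xi$ is not a record of $x_1$, and $u(\xi)=O(\xi,\xi_2)u(\xi_2)$ if it is. Then $O(\xi,\eta)=u(\xi)/u(\eta)$. To check this, pass through $\xi_1$ if neither outcome is $x_1$, through $\xi_2$ if one is $x_1$ and the other is not $x_2$, and through $\xi_3$ in the remaining case.

Now take $S=\{x,z,l\}$, and hold $N$ and $n_l$ fixed. By (S), the probabilities of $l$ and of $E\setminus S$ are fixed. Hence so is $u(x,n_x)+u(z,n_z)$. It follows that
$$u(x,v+e_m)-u(x,v)=u(z,w+e_m)-u(z,w)$$
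for all $x\ne z$ and all nonzero $v,w$. This difference is a constant $\beta_{jm}$. Since $\mathbb N_0^t\setminus\{0\}$ is connected by unit steps, $u(x,v)=a_j(x)+\beta_j\cdot v$. Positivity of $u$ gives the stated inequalities.

The factor of proportionality in (7) is $1-g_j(E\setminus S,N,K)$ divided by $\sum_{x\in S}a_j(x)+\beta_j\cdot N$. So it depends only on $(N,S)$. If $K\ge2$, replacing one element of $S$ leaves another, whose probability is unchanged by (S). Hence the factor is unchanged. Any two sets of size $K$ are joined by such replacements. ∎

**Lemma 2.** *For every nonempty history, $V_j(N,S)=V_j(N,K)$. There are positive numbers $W_j(N,K)$ such that, for nonempty histories with $S\ne E$,*

$$p_j(A\mid h)=W_j(N,K)\,G_j(A)\qquad(A\cap S=\emptyset).\tag{8}$$

*Proof.* Let $h$ be any history, possibly empty. Let $A,B$ be disjoint non-null sets avoiding $S\cup\{l\}$. We first show that the odds of $A$ to $B$ in type $j$ are the same at $h$ and at $h(l,m)$.

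Put $K'=|S\cup\{l\}|$. Let $C=\{l\}$ if $l\in S$, and $C=E\setminus(S\cup A\cup B)$ otherwise. Suppose that $l\in S$ or $C$ is non-null. In (W3), applied to $A\times C\times B$, the middle factors are equal and positive by (S) and (R). Together with (W2) at $h(l,m)$, this gives
$$\frac{g_j(A,N,K)}{g_j(B,N,K)}=\frac{g_j(A,N+e_j+e_m,K'+1)}{g_j(B,N+e_j+e_m,K'+1)}=\frac{g_j(A,N+e_m,K')}{g_j(B,N+e_m,K')}.$$
In the remaining case $\{l\}$ is null, so $E$ is infinite and $\lambda$ is not concentrated on a finite set. One of $A,B$, say $A$, then splits into two non-null sets. Apply the preceding case to each of them and $B$, and add.

By induction on the length of $h$, the restriction of $p_j(\cdot\mid h)$ to $E\setminus S$ is a multiple of $G_j$. By (S), the multiple is a function $W_j(N,S)$. For $x\in S\ne E$, postulate (W2) on $\{x\}\times(E\setminus S)$ gives

$$V_j(N,S)\,W_j(N+e_j,S)=W_j(N,S)\,V_j(N+e_j,K+1).\tag{9}$$

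Let $S,S'$ have size $K$ and differ in one element. If $K+2\le s$, both avoid the non-null set $E\setminus(S\cup S')$, so $W_j(N,S)=W_j(N,S')$. This includes $K=1$, and (9) then shows that $V_j(N,S)$ is independent of $S$ for $K=1$ too.

Finally, let $s$ be finite, $S=E\setminus\{z\}$ and $S'=E\setminus\{z'\}$. Apply (W2) to $\{z\}\times\{z'\}$ at a history with totals $N$ and outcome set $E\setminus\{z,z'\}$. This gives $W_j(N+e_j,S)=W_j(N+e_j,S')$. By (9), $W_j(N,S)=W_j(N,S')$. ∎

Put $D_j=1/V_j$ and $R_j=W_j/V_j$. Since probabilities sum to one,

$$D_j(N,K)=\beta_j\cdot N+\sum_{x\in S}a_j(x)+R_j(N,K)\,G_j(E\setminus S)\tag{10}$$

for every $S$ of size $K$, where $1\le K\le|N|$. The last term is absent if $S=E$. Call $N$ *full* if all its coordinates are positive.

**Lemma 3.** *For $1\le K\le|N|$,*

$$\frac{R_j(N+e_m,K)}{R_j(N,K)}=\frac{D_m(N+e_j,K)}{D_m(N+e_j,K+1)}\qquad\text{if }K<s,\text{ and }K\ge2\text{ or }m=j,\tag{11}$$

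$$\frac{R_j(N+e_m,K+1)}{R_j(N,K)}=\frac{W_m(N+e_j,K+1)}{W_m(N+e_j,K)}\qquad\text{if }K+2\le s.\tag{12}$$

*The pairs $(a_j,\beta_j)$ can be scaled so that, for full $N$ and $1\le K<\min(|N|,s)$, the number $\rho(N,K)=R_j(N-e_j,K)$ is independent of $j$. On this range,*

$$\rho(N+e_m,K)\,D_m(N,K+1)=\rho(N,K)\,D_m(N,K).\tag{13}$$

*Proof.* Equation (9) says that $R_j(N,K)=W_j(N+e_j,K)/V_j(N+e_j,K+1)$. This is (11) for $m=j$.

Write $M=N+e_j+e_m$. For distinct $x,l\in S$, postulate (W3) on $\{x\}\times\{l\}\times(E\setminus S)$ gives
$$V_j(N,K)V_m(N+e_j,K)W_j(M,K)=W_j(N,K)V_m(N+e_j,K+1)V_j(M,K+1).$$
Substituting (9) at $(N+e_m,K)$ yields (11).

Next apply (W3) to the event that $x_1=x$ and that $x_2,x_3$ are distinct points outside $S$. Both sides contain the factor $a_j(x)+\beta_j\cdot n_x$ and the factor
$$\Gamma=(G_m\otimes G_j)\{(l,z):l,z\notin S,\ l\ne z\},$$
which is positive if $K+2\le s$. Cancelling them leaves
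$$V_j(N,K)W_m(N+e_j,K)W_j(M,K+1)=W_j(N,K)W_m(N+e_j,K+1)V_j(M,K+2).$$
Substituting (9) at $(N+e_m,K+1)$ yields (12).

For two types $j,k$ and full $N$, put $r(N,K)=R_j(N-e_j,K)/R_k(N-e_k,K)$. By (11), $r(N+e_m,K)=r(N,K)$ for $K\ge2$. By (12), $r(N+e_m,K+1)=r(N,K)$ for $K+2\le s$. Hence $r$ is constant. Scaling $(a_j,\beta_j)$ scales $D_j$ and $R_j$ by the same factor, so all these constants can be made $1$. Equation (13) is then (11) with $j=m$. ∎

We keep this scaling from now on.

**Lemma 4.** *If $\rho(N,K)$ does not depend on $N$, then the rule has form (I) or (II).*

*Proof.* Write $\rho(K)$. By (13), $D_j(N,K)$ is independent of $K$ for full $N$. So (10) provides constants $\theta_j$ with

$$\sum_{x\in S}a_j(x)+\rho(|S|)\,G_j(E\setminus S)=\theta_j\tag{14}$$

for all nonempty finite $S$. Call $(j,N)$ *good* if $R_j(N,K)=\rho(K)$ for every admissible $K$. In that case $D_j(N,K)=\theta_j+\beta_j\cdot N$, and $W_j(N,K)=\rho(K)/(\theta_j+\beta_j\cdot N)$.

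All pairs with $N\ne0$ are good, by induction on the number of zero coordinates of $N$. The claim holds for full $N$. If $N_m=0$, then $(m,N+e_m)$ is good by induction, and (11) with $j=m$ shows that $(m,N)$ is good. If also $N_j>0$, then $(m,N+e_j)$ is good by the same argument, and $(j,N+e_m)$ is good by induction. Now (11) for $K\ge2$ and (12) for $K=1$ show that $(j,N)$ is good.

Suppose that $\rho$ is constant. By (14), the function $a_j(x)-\rho G_j(\{x\})$ has the same sum over every singleton and every pair. So it vanishes, and $\theta_j=\rho$. This is (I), with $\kappa_j=\rho G_j$.

Suppose that $\rho$ is not constant. Replacing one element of $S$ in (14) gives
$$a_j(x)-a_j(z)=\rho(K)\big(G_j(\{x\})-G_j(\{z\})\big)\qquad(1\le K<s).$$
So $G_j(\{x\})$ and $a_j(x)=a_j$ are independent of $x$. If $s$ were finite, (14) would give $\theta_j=sa_j$ and then $\rho(K)=sa_j$, a constant. Hence $s=\infty$, each $G_j$ is atomless, and $\rho(K)=\theta_j-a_jK$ for all $j$ and $K\ge1$. Thus $\theta_j=\theta$ and $a_j=-\sigma$ are independent of $j$. Positivity of $\rho$ gives $\sigma>0$ and $\theta>-\sigma$, and Lemma 1 gives $\beta_{jm}>\sigma$. This is (II). ∎

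It remains to show that each of (a), (b) and (c) makes $\rho$ independent of $N$.

**Lemma 5.** *Under (b) or (c), $\rho(N,K)$ does not depend on $N$. If (b) fails, each $a_j(x)$ is a constant $a_j$.*

*Proof.* Replacing one element of $S$ in (10) gives
$$a_j(x)-a_j(z)=R_j(N,K)\big(G_j(\{x\})-G_j(\{z\})\big).$$
If (b) fails, the right side vanishes. If (b) holds for $j$, then $R_j$ is constant, and so is $\rho$.

Under (c), compare histories with the same $N$ in which some $x$ occurs exactly once, in the same type. By (7), $V_m(N,K)$ is independent of $K$ for $K\ge2$. So (11) makes $R_j(N,K)$ independent of $N$ for $K\ge2$. By (8), $W_m(N,1)=W_m(N,2)$ when $|N|\ge2$. Then (12) gives $R_j(N,1)=R_j(N+e_m,2)$, which settles $K=1$. ∎

In the next two lemmas, (a) holds and (b) fails. Number the types so that $\beta_{12}>0$ and $\beta_{11}\beta_{22}\ne\beta_{12}\beta_{21}$. Define the linear forms
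$$\alpha_m(N,K)=\beta_m\cdot N+a_mK.$$
By Lemma 1 they are positive for $1\le K\le|N|$.

**Lemma 6.** *If $s<\infty$, then $\rho(N,K)$ does not depend on $N$.*

*Proof.* Each $G_m$ is uniform. We show by downward induction on $K$ that $D_m(N,K)=\alpha_m(N,s)$ for all $m$ and all full $N$ with $|N|\ge K$. For $K=s$ this is (10).

Assume it for $K+1$. Put $d_m=(s-K)a_m$ and $\varphi(N)=s/((s-K)\rho(N,K))>0$, for full $N$ with $|N|>K$. By (10), $D_m(N,K)=\alpha_m(N,K)+1/\varphi(N+e_m)$. So (13) becomes

$$\varphi(N+e_m)-\varphi(N)=\frac{d_m\varphi(N)-1}{\alpha_m(N,K)}.\tag{15}$$

If $d_m\varphi(N)<1$, then $\varphi$ decreases along $N+ke_m$, and the numerator stays below a negative constant. The denominator is $O(k)$, so $\varphi$ would become negative. Hence $d_m\varphi\ge1$ everywhere. In particular, $d_m>0$ and $\varphi$ is nondecreasing in every coordinate.

If $d_m\varphi(N)>1$ for some $m$ and $N$, then (15) and monotonicity give $\varphi(N+kv)\to\infty$ for every full $v$. We show that this is impossible.

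Suppress $K$, and write $y_m=1/\alpha_m(N)$, $y_1'=1/\alpha_1(N+e_2)$ and $y_2'=1/\alpha_2(N+e_1)$. Computing $\varphi(N+e_1+e_2)$ from (15) in both orders gives
$$\varphi(N)\big[d_1(y_1-y_1')-d_2(y_2-y_2')+d_1d_2(y_1y_2'-y_1'y_2)\big]=(y_1-y_1')-(y_2-y_2')+d_2y_1y_2'-d_1y_1'y_2.$$
Replace $N$ by $N+kv$. The right side is $O(k^{-2})$, while the bracket equals
$$\left(\frac{d_1\beta_{12}}{(\beta_1\cdot v)^2}-\frac{d_2\beta_{21}}{(\beta_2\cdot v)^2}\right)k^{-2}+O(k^{-3}).$$
The rows $\beta_1,\beta_2$ are linearly independent and $d_1\beta_{12}>0$. So the leading coefficient is nonzero for some full $v$, and then $\varphi(N+kv)$ is bounded.

Therefore $d_m\varphi\equiv1$ for every $m$. This shows that $\rho(N,K)$ is independent of $N$, and that $D_m(N,K)=\alpha_m(N,K)+d_m=\alpha_m(N,s)$. ∎

**Lemma 7.** *If $s=\infty$, then $\rho(N,K)$ does not depend on $N$.*

*Proof.* Each $G_m$ is atomless, so $D_m(N,K)=\alpha_m(N,K)+\rho(N+e_m,K)$ for full $N$. For such $N$ define
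$$H_N(K)=\prod_{i=1}^{K-1}\rho(N,i)>0\qquad(1\le K\le|N|).$$
Let $T$ be the shift, $(TH)(K)=H(K+1)$, and let functions of $K$ act by multiplication. By (13), the quotient $D_m(N,K)H_{N+e_m}(K)/H_N(K)$ is independent of $K$. Thus

$$\big(T+\alpha_m(N,K)\big)H_{N+e_m}=D_m(N,1)\,H_N\qquad(1\le K\le|N|).\tag{16}$$

This is a copy of the Gnedin–Pitman recursion (2) for each type. Call $N$ *affine* if $\rho(N,K)$ is an affine function of $K$ on $\{1,2,3,4\}$.

*Step 1. If $a_1=a_2$, then for every full $N$ with $|N|\ge3$ there is a number $\theta(N)$ such that*

$$\rho(N,K)=\theta(N)-a_1K\qquad(1\le K\le|N|-2).\tag{17}$$

Put $X=T+a_1K$. For full $M$, write $b_i=\beta_i\cdot M$ and
$$F_1(X)=(X+b_1)(X+b_2+\beta_{21}),\qquad F_2(X)=(X+b_2)(X+b_1+\beta_{12}).$$
By (16), both operators send $H_{M+e_1+e_2}$ to a positive multiple of $H_M$. So for some $c_M>0$ the polynomial $P_M=F_1-c_MF_2$ satisfies

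$$P_M(X)\,H_{M+e_1+e_2}=0\qquad(1\le K\le|M|).\tag{18}$$

Let $M$ range over $N+\mathbb N_0e_1+\mathbb N_0e_2$. Iterating (16) gives $H_N=\Pi(X)H_{M+e_1+e_2}$ on $K\le|N|$, for a polynomial $\Pi$ of degree $|M|+2-|N|$. Polynomials in $X$ commute, so (18) gives $P_M(X)H_N=0$ on $K\le|N|-2$.

Suppose that the span of these $P_M$ contains a nonzero polynomial of degree at most one. It cannot be constant, since $H_N>0$. So $(X-\theta(N))H_N=0$ on $K\le|N|-2$ for some $\theta(N)$, which is (17).

Otherwise all $P_M$ are multiples of one quadratic $Q=X^2+q_1X+q_0$. Comparing leading coefficients gives $F_1-Q=c_M(F_2-Q)$. These two polynomials of degree at most one are proportional, so
$$(b_1+b_2+\beta_{21}-q_1)(b_1b_2+\beta_{12}b_2-q_0)-(b_1+b_2+\beta_{12}-q_1)(b_1b_2+\beta_{21}b_1-q_0)=0.$$
Since $\beta_{11}\beta_{22}\ne\beta_{12}\beta_{21}$, the points $(b_1,b_2)$ form the image of $\mathbb N_0^2$ under an invertible affine map. The left side must therefore vanish as a polynomial in $b_1,b_2$. But its quadratic part is $\beta_{12}b_2^2-\beta_{21}b_1^2\ne0$. This proves (17).

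*Step 2. If $a_1\ne a_2$, then every $M$ with sufficiently large coordinates, outside finitely many hyperplanes, is affine.*

Let $d\in\mathbb N_0e_1+\mathbb N_0e_2$ be nonzero. A *relation of degree $d$* is a pair $(\tau,L)$, with $\tau$ real and $L$ a linear combination of $\alpha_1,\alpha_2$, that has the following property: for every full $N$, the function $(\tau T+L(N,K))H_{N+d}$ is a scalar multiple of $H_N$ on $1\le K\le|N|$. By (16), $(1,\alpha_m)$ is a relation of degree $e_m$ for $m=1,2$.

Given a relation of degree $d$ and $m\in\{1,2\}$, both operators
$$\big(T+\alpha_m(N,K)\big)\big(\tau T+L(N+e_m,K)\big),\qquad\big(\tau T+L(N,K)\big)\big(T+\alpha_m(N+d,K)\big)$$
send $H_{N+d+e_m}$ to multiples of $H_N$. In their difference the $T^2$ terms cancel. What remains is a relation $(\tau',L')$ of degree $d+e_m$, where

$$\tau'=L(e_m,1)-\tau\,\alpha_m(d,1),\qquad L'=L(e_m,0)\,\alpha_m-(\beta_m\cdot d)\,L.\tag{19}$$

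Starting from $(1,\alpha_2)$ with $m=1$, we obtain in degree $e_1+e_2$ the relation
$$\tau=a_2-a_1+\beta_{21}-\beta_{12},\qquad L=\beta_{21}\alpha_1-\beta_{12}\alpha_2\ne0.$$
There is then a nonzero relation in every degree $d\ge e_1+2e_2$, as the following two cases show.

- Let $\beta_{21}>0$. Then $\beta_m\cdot d>\beta_{mm}\ge0$ for $d\ge e_1+e_2$ and $m=1,2$. If $L'=0$ in (19), evaluation at $(e_m,0)$ gives $L(e_m,0)=0$, and hence $L=0$. So $L$ stays nonzero under (19).
- Let $\beta_{21}=0$. One application of (19) with $m=2$ gives $L'=0$ and $\tau'=(a_1-a_2)(a_2+\beta_{22})\ne0$. Each further application multiplies this number by $-\alpha_m(d,1)\ne0$.

Fix a nonzero relation in each of the ten degrees $d=e_1+2e_2+d'$, where $d'\in\mathbb N_0e_1+\mathbb N_0e_2$ and $|d'|\le3$. Let $M$ have all coordinates at least $10$. Suppose that $L(M-d,0)\ne0$ for each of these relations that has $L\ne0$. Since $\beta_1,\beta_2$ are independent, this excludes only finitely many hyperplanes. Restrict all functions to $K\in\{1,2,3,4\}$. For each of the ten degrees,
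$$\big(\tau T+L(M-d,K)\big)H_M=\gamma_d\,H_{M-d}$$
with some scalar $\gamma_d$.

Suppose that all $\gamma_d\ne0$. Then the ten functions $H_{M-d}$ lie in the span of $H_M$, $KH_M$ and $TH_M$, which has dimension at most three. On the other hand, subtract (16) at $N-e_1$ with $m=1$ from (16) at $N-e_2$ with $m=2$. Because $a_1\ne a_2$, this expresses $KH_N$ as a combination of $H_N$, $H_{N-e_1}$ and $H_{N-e_2}$. Iterating from $N=M-e_1-2e_2$ puts $H_N$, $KH_N$, $K^2H_N$ and $K^3H_N$ in the span of the ten functions. These four are linearly independent on $\{1,2,3,4\}$, since $H_N>0$. This is a contradiction.

So some $\gamma_d=0$, that is, $\tau\rho(M,K)+L(M-d,K)=0$ for $K=1,\dots,4$. If $\tau=0$, then $L\ne0$ and $L(M-d,\cdot)$ vanishes identically, contrary to the choice of $M$. Hence $\tau\ne0$, and $M$ is affine.

*Step 3. All the $a_m$, $1\le m\le t$, are equal.*

By Step 1 or Step 2, there is a large full $N$ such that $N$ and all $N\pm e_m$ are affine. Fix $m$. Let $\rho^-,\rho^0,\rho^+$ be the affine functions belonging to $N-e_m$, $N$ and $N+e_m$. Put
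$$\alpha^-=\alpha_m(N-e_m,\cdot),\qquad\alpha^0=\alpha_m(N,\cdot),\qquad D^-=\alpha^-+\rho^0,\qquad D^0=\alpha^0+\rho^+.$$
Equation (13) gives
$$\rho^0(K)D^-(K+1)=\rho^-(K)D^-(K),\qquad\rho^+(K)D^0(K+1)=\rho^0(K)D^0(K)$$
for $K=1,2,3$. Both sides have degree at most two, so these are polynomial identities.

Suppose that $D^-$ is not constant. It is coprime to its shift, so it divides $\rho^0$. Since $\rho^0$ and $\alpha^-$ are positive at $K=1$, we get $\rho^0=\mu\alpha^-$ with $\mu>0$, and $a_m\ne0$.

If $D^0$ were constant, then $\rho^+=\rho^0$, and $D^0$ would have slope $(1+\mu)a_m\ne0$. So $D^0$ is not constant, and it divides $\rho^+$. The second identity then gives $\rho^0(K)=\mu'\alpha^0(K+1)$ for some $\mu'>0$. Comparing slopes gives $\mu'=\mu$, and so
$$0=\alpha^0(K+1)-\alpha^-(K)=a_m+\beta_{mm}.$$
This contradicts Lemma 1. Hence $D^-$ is constant, so $\rho^0$ has slope $-a_m$. This holds for every $m$.

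*Step 4. Conclusion.*

Write $a$ for the common value of the $a_m$. Step 1 now applies. Equation (13) also gives a backward rule: if $K_0<|N|$ and $\rho(N+e_m,K)=\theta-aK$ for $K\le K_0+1$, then $\rho(N,K)=\theta-aK$ for $K\le K_0$. Taking $K_0=1$ shows that $\theta(N)$ in (17) is a constant $\theta$.

Only the value $K=|N|-1$ is missing from (17). Choose a full $M$ for which
$$F_1(\theta)-F_2(\theta)=\beta_{21}(b_1+\theta)-\beta_{12}(b_2+\theta)\ne0.$$
This excludes one hyperplane. By (17), the function $Z=(X-\theta)H_{M+e_1+e_2}$ vanishes for $K\le|M|$. Since $|M|\ge2$, equation (18) at $K=1$ gives $P_M(\theta)=0$. Hence $c_M\ne1$, and $P_M=(1-c_M)(X-\theta')(X-\theta)$ for some $\theta'$. Now (18) at $K=|M|$ gives $Z(|M|+1)=0$.

So $\rho(M+e_1+e_2,K)=\theta-aK$ on its whole range. Every full $N$ lies below such an $M$. The backward rule therefore gives $\rho(N,K)=\theta-aK$ for all $K<|N|$. ∎

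Lemmas 4–7 prove the direct part of Theorem 1.

For the converse, (R) and (S) can be read off from (4) and (5). In (W2) and (W3), the event that the two interchanged outcomes coincide is fixed pointwise by the interchange. On the rest of the relevant event, all two or three outcomes are distinct.

Let $\nu_j$ be the numerator of (4) at $h$ in case (I), and let $\nu_j=G_j+\sum_{x\in S}(\beta_j\cdot n_x-\sigma)\delta_x$ in case (II). On the event that the outcomes are distinct, their law has a density with respect to $\nu_j\otimes\nu_j$ or $\nu_j\otimes\nu_m\otimes\nu_j$. The denominators in (4) and (5) depend only on the types. So the density is constant in case (I), and in case (II) it depends only on how many of the outcomes lie outside $S$. Both the density and the product measure are invariant under the interchange. Theorem 1 is proved. ∎

Corollary 1 follows from case (c) and the converse. Counting measure has atoms, which excludes (II), and (4) does not involve $K$. ∎

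For Corollary 2, note that the proof of Lemma 1 used the second half of (S) only for $A=E\setminus S$. So (7) and (3) hold under (S′). Outcomes with equal counts have equal probabilities, so each $a_j$ is constant. Hence $V_j=(1-g_j)/\alpha_j$ depends only on $(N,K)$.

Put $W_j=g_j$. Then (9), (10) and Lemma 3 hold by the same proofs, with $G_j(E\setminus S)$ and $\Gamma$ replaced by $1$. Lemma 7 uses only these equations and Lemma 1, and so does the argument in Lemma 4 that all pairs are good. They give $D_j(N,K)=\theta_j+\beta_j\cdot N$ and $R_j(N,K)=\rho(K)=\theta_j-a_jK$. Thus $\theta=\theta_j$ and $\sigma=-a_j$ are independent of $j$. Positivity of $\rho$ gives $\sigma\ge0$ and $\theta>-\sigma$, and Lemma 1 gives $\beta_{jm}>\sigma$. ∎
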